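# Identifying aperiodic latent dynamics through unknown analytic nonlinearities: a linear number of generic neurons suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank recurrent network can have low-dimensional pre-activations and high-dimensional firing rates. Can the pre-activations be recovered from the rates when each neuron has its own unknown activation function? The difficulty is that the latent states lie on a curved set that depends on the weights through which it is observed.

We fix one generic matrix of weights from $R$ latent variables to the neurons, and consider models with bounded latents and analytic activations of positive slope. We prove that, for every analytic latent dynamics and every bounded trajectory that oscillates without being exactly periodic, the noise-free rates of any $42R$ neurons determine the pre-activation dimension $d$. Among models of dimension $d$, they determine the latent trajectory up to an affine map. The linear count is optimal up to a constant factor. A model with up to $2d-2$ latents can distort only a bounded number of neurons, however many are recorded, whereas $2d-1$ latents can suffice to distort them all.

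When an analytic latent manifold of dimension at least two is fixed before the weights are drawn, $d+1$ neurons suffice almost surely, for arbitrary strictly increasing activations. This follows from a second theorem: every additive relation among generic linear projections of such a manifold is polynomial.

## 1 Introduction

Cortical computation is often described in terms of a few latent variables [1], and low-rank recurrent neural networks (RNNs) explain how a circuit can generate them [2]. Recorded activity, however, can have a high linear dimension [3]. Schmutz et al. [4] reconciled these observations by separating the dimension of the neurons' inputs, or *pre-activations*, from that of their firing rates. They argued that the covariance eigenspectrum does not reveal the pre-activation dimension, and estimated it by fitting a model in which each neuron is a linear-nonlinear readout of latent variables. They also suggested that the fitted pre-activations estimate subthreshold membrane potentials.

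These interpretations need a uniqueness theorem. Activation functions are unknown and vary between neurons. If different activations could produce the same rates from fewer latents, the fitted dimension would be a property of the modeler's assumptions. Are the pre-activations determined by the rates? Known positive answers assume that the latents are independent, or that they vary freely in a flat set [5–7]. A trajectory of an RNN need not satisfy either assumption. It also depends on the weights, so one cannot fix the latents first and then argue that random weights avoid all coincidences.

We first prove an identifiability theorem that holds simultaneously for all analytic latent dynamics (Sec. 2). It applies to generic weights, analytic activations of positive slope, and bounded trajectories that oscillate without being periodic. The number of neurons it needs is linear in the rank of the network and independent of the network's size. We then show that this count has the right order, and find the exact latent dimension at which a fitted model can begin to distort arbitrarily many neurons (Sec. 3). Finally, we treat analytic latent manifolds of dimension at least two that do not depend on the weights. There we obtain the optimal count with no smoothness assumption on the activations (Sec. 4). All results concern exact rates, and all proofs are in the appendices.

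## 2 Identifiability in Recurrent Networks

We consider an RNN of $M$ neurons,

$$\dot{\mathbf x}=-\mathbf x+\mathbf W\boldsymbol\phi(\mathbf x),\qquad \mathbf W=\mathbf U\mathbf V^{\mathrm T},\qquad \mathbf U,\mathbf V\in\mathbb R^{M\times R},\tag{1}$$

in which neuron $i$ has its own activation $\phi_i$. The column space of $\mathbf U$ is invariant and attracts every solution. On it, $\mathbf x=\mathbf Uz$ and

$$\dot z=F(z):=-z+\mathbf V^{\mathrm T}\boldsymbol\phi(\mathbf Uz).\tag{2}$$

We record $N\le M$ neurons while the latent state ranges over a set $Z\subset\mathbb R^R$. Writing $u_i$ for the rows of $\mathbf U$, their pre-activations and rates are

$$x_i(z)=u_i\cdot z,\qquad r_i(z)=\phi_i(x_i(z)).$$

The *pre-activation dimension* $d$ is the dimension of the affine hull of $Z$. Biases are absorbed into the $\phi_i$.

### 2.1 Competing models and distorted neurons

A *competing model of dimension $e$* consists of a map $y:Z\to\mathbb R^e$, weights $\tilde u_i\in\mathbb R^e$ and nondecreasing activations $\psi_i$ such that

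$$\psi_i(\tilde u_i\cdot y(z))=r_i(z)\qquad\text{for all }z\in Z,\ i\le N.\tag{3}$$

The map $y$ plays the role of the encoder in [4]. Neuron $i$ is *recovered* if $\tilde u_i\cdot y=a_ix_i+b_i$ on $Z$ for some gain $a_i>0$ and offset $b_i$. Otherwise it is *distorted*. Gains and offsets can always be absorbed into the activations, so they cannot be identified.

A competing model is *regular* if, for each $i$,

$$\tilde u_i\cdot y=g_i(x_i),$$

with $g_i$ real-analytic and strictly increasing on an open interval containing the closure of $x_i(Z)$. This holds, with $g_i=\psi_i^{-1}\circ\phi_i$, whenever both models have bounded latents and analytic activations of positive slope. Examples are logistic, tanh, softplus and exponential activations, and rectified powers whose inputs stay a positive distance above threshold.

We call the weights $u_1,\dots,u_N$ *generic* if, after each is multiplied by a suitable positive number, their entries are algebraically independent over $\mathbb Q$. This holds almost surely for Gaussian weights and for neurons placed uniformly at random on a ring. It involves neither $\mathbf V$ nor the activations.

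A trajectory $(z(t))_{t\ge0}$ *oscillates* if, for some vector $a$, the function $a\cdot\dot z(t)$ vanishes at arbitrarily late times without vanishing identically. A bounded trajectory that does not oscillate has eventually monotone coordinates, so it converges to a point. The bounded, non-periodic, oscillating trajectories therefore include chaotic and quasi-periodic motion, every approach to a limit cycle from off the cycle, and damped oscillations.

### 2.2 One set of neurons identifies every aperiodic oscillation

**Theorem 1.** *Let $u_1,\dots,u_N\in\mathbb R^R$ be generic. Let $Z\subset\mathbb R^R$ be either*

*(a) a connected real-analytic submanifold of dimension at least two, or*

*(b) a bounded, non-periodic, oscillating trajectory of a vector field that is real-analytic near its closure.*

*The set $Z$ may depend on the weights in any way. Let $d$ be its affine dimension, and let $d\le e\le2d-2$. Then every regular competing model of dimension at most $e$ distorts at most*

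$$R-1+2(R+e-2)\left(1+\frac{9(e-1)}{2d-1-e}\right)\tag{4}$$

*neurons. For $e=d$, this number is at most $41(R-1)$.*

*If $N\ge42R$, no regular competing model has dimension less than $d$, and in every regular competing model of dimension $d$ the map $y$ is the restriction of an affine bijection from the affine hull of $Z$ to $\mathbb R^d$.*

The proof has three steps. First, analytic identities that hold on $Z$ extend to a complex manifold of dimension at least two (Appendix A). Second, on that manifold, the weights of distorted neurons lie in algebraic sets of large codimension, apart from one linear subspace. For $e=d$, the codimension is proportional to $d$ (Appendix B). Third, although the manifold ranges over an infinite-dimensional family, those sets can be described using $O(Re)$ parameters. Generic weights cannot satisfy more constraints than there are parameters (Appendix C).

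Since $\mathbf V$ is unrestricted, the theorem applies to finite networks whatever the origin of their outgoing weights.

**Corollary 1.** *In network (1), let the rows of $\mathbf U$ be generic and all activations be analytic with positive slope. Let $z(t)$ be a bounded, non-periodic, oscillating solution of Eq. (2).*

*(i) Among models with bounded latents and analytic activations of positive slope, the rates of any $42R$ neurons determine $d$ as the least possible dimension. In that dimension they determine $z(t)$ up to an affine map.*

*(ii) Suppose all $M$ neurons are recorded and $1,r_1,\dots,r_M$ are linearly independent along the trajectory. Let a second network of the form (1), with activations of the same class, produce these rates from bounded pre-activations of affine dimension at most $d$. Then its weights satisfy $\tilde W_{ij}=a_iW_{ij}$ for all $j$, with $a_i>0$, for all but at most $41(R-1)$ neurons $i$.*

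In part (ii), the low dimension of the pre-activations determines the nonlinearities, and the high dimension of the rates then determines the connectivity.

## 3 The linear count and the limit of $2d-2$ latents are optimal

**Proposition 1.** *Let $R=d\ge2$ and let the weights be generic.*

*(i) For $N=2d-2$, there are a set $Z$ of affine dimension $d$ and a regular competing model of dimension $d$ whose latents are not an affine function of $z$.*

*(ii) For every $N$, there are a set $Z$ of affine dimension $d$ and a regular competing model of dimension $2d-1$ that distorts all $N$ neurons.*

*In both cases, $Z$ can be chosen of either type in Theorem 1.*

The examples are in Appendix D. For $R=d$, the number of neurons needed to identify all these latent sets thus lies between $2d-1$ and $42d$. Moreover, the bound (4) does not depend on $N$. Fitting a regular model with too many latents therefore affects a vanishing fraction of a large population up to $e=2d-2$, and one more latent can destroy this guarantee.

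## 4 On a fixed latent manifold, $d+1$ neurons suffice

We now suppose that the latent manifold is given before the weights are drawn, as in the feedforward setup of [4, Sec. 3]. A competing model with fewer latents than neurons produces an *additive relation* $\sum_ig_i(x_i)=0$. The next theorem shows that all such relations are polynomial. In this section, competing models need not be regular, and identities, including the one that defines a recovered neuron, are understood almost everywhere.

**Theorem 2.** *Let $Z\subset\mathbb R^d$ be a connected real-analytic submanifold of dimension $m\ge2$ that lies in no hyperplane. For every $N$ and Lebesgue-almost every $(u_1,\dots,u_N)$, the following hold on every nonempty connected open set $O\subset Z$.*

*(i) If $g_i$ is a locally bounded Borel function on the interior of $x_i(O)$ for each $i$, and $\sum_ig_i(x_i)=0$ on $O$, then every $g_i$ is a polynomial.*

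*(ii) Let each $\phi_i$ be strictly increasing on $x_i(O)$. A competing model that distorts exactly $k$ neurons on $O$ has dimension at least*

$$\min(k,q)+\min(N-k,d),\qquad q:=md-\tfrac12m(m-1)\ge2d-1.\tag{5}$$

The proof is in Appendices E and F. Because the theorem is local, it applies to neurons with thresholds. Call neuron $i$ *responsive* at $z$ if $\phi_i$ is strictly increasing near $x_i(z)$.

**Corollary 2.** *Let $Z$ be as in Theorem 2. For almost every choice of weights, the following holds whenever at least $d+1$ neurons are responsive at each point of $Z$. Every competing model has dimension at least $d$. In every competing model of dimension $d$, $y$ is an invertible affine function of $z$, and each neuron that is responsive somewhere is recovered on all of $Z$, including where it is below threshold.*

The count $d+1$ is optimal, since the rates of $d$ neurons can themselves serve as $d$ latents.

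The assumption $m\ge2$ is also needed. On the circle, take three neurons $x_i=\cos(\theta-\theta_i)$ with pairwise independent weights, so that $\sum_ic_ix_i=0$ with all $c_i\neq0$. The functions $x_i^2-\frac12$ span at most two dimensions, so $\sum_ic_ib_ix_i^2$ is constant for some $b\ne0$. For small $\varepsilon$, the pre-activations $x_i+\varepsilon b_ix_i^2$ define a distorted model of dimension two.

## 5 Technical Contributions and Previous Work

**Post-nonlinear mixtures.** Linear mixing followed by unknown coordinatewise distortions was studied for independent sources in [5, 6]. The closest earlier theorem we know is that of Lyu and Fu [7]. They remove twice differentiable distortions from $N>d$ generic channels when $s$ latent coordinates vary freely with the others held fixed and $N\le s(s+1)/2$. Their proof differentiates twice along those flat directions. Theorem 2 requires neither flat directions nor smoothness. Theorem 1 allows a single trajectory that depends on the weights.

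**Latent dimension and network identification.** For a finite data matrix, the least dimension of a linear-nonlinear model is its monotone rank. Lienkaemper [8] gives combinatorial lower bounds and hardness results for it. Our theorems give conditions under which the dimension that generated a continuum of states is minimal. Embedding theorems [9] reconstruct an attractor from generic observations, but only up to a nonlinear change of coordinates, which does not preserve linear dimension. Albertini and Sontag [10] identify recurrent weights from input-output behavior when the activation is known.

**Web geometry and tools.** Additive relations are the abelian relations of web geometry [11]. That they are polynomial for linear functions on a plane is classical. Fazoli and Pereira [12] show that abelian relations of webs on projective varieties are Liouvillian. Theorem 2(i) gives polynomials for generic projections of any analytic manifold of dimension at least two.

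Several ingredients of our proofs are borrowed. Eliminating unknown functions with a differential operator is Abel's method [11]. Differentiating a family of functions that vanish along a moving subvariety is a known technique in algebraic geometry [13]. Counting parameters to prove that one generic set of measurements works for all signals is familiar from phase retrieval [14]. The bound $q$ comes from Castelnuovo's hyperplane-section argument [15]. To our knowledge, the new ingredients are the codimension bound (Proposition 2), its use to control all latent manifolds at once, and Lemma 3.

## 6 Discussion

**Pre-activation dimension.** Under the hypotheses of Theorem 1, the pre-activation dimension is a property of the rates of $42R$ neurons. Giving each neuron a freely chosen regular activation does not let a model compress the data toward their intrinsic dimension, even when that is much smaller than $d$. This supports the use of a single-layer decoder in [4], and shows that identifiability does not require a shared parametric nonlinearity.

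**Membrane potentials.** If neurons are linear-nonlinear functions of a low-dimensional state, an exact fit of minimal dimension predicts their inputs up to gain and offset, with the exceptions allowed by Theorem 1. Corollary 2 extends this prediction to states in which a neuron is silent.

**Limitations.** We prove uniqueness for exact rates and give no error bounds for noisy or finite recordings. Additive principal components [16] estimate additive relations through an eigenvalue problem and are a natural starting point for such bounds. Theorem 1 does not cover exactly periodic orbits or step activations, so it does not cover the solvable ring model of [4] as it stands. It does cover a ring with analytic activations of positive slope while it approaches a limit cycle. The constant 42 is not optimized. The trajectories in Proposition 1 belong to general analytic vector fields, and we do not show that they arise in finite networks of the form (1).

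## References

[1] J. A. Gallego, M. G. Perich, L. E. Miller, and S. A. Solla. Neural manifolds for the control of movement. *Neuron*, 94:978–984, 2017.

[2] F. Mastrogiuseppe and S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron*, 99:609–623, 2018.

[3] C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini, and K. D. Harris. High-dimensional geometry of population responses in visual cortex. *Nature*, 571:361–365, 2019.

[4] V. Schmutz, A. Haydaroglu, S. Wang, Y. Feng, M. Carandini, and K. D. Harris. High-dimensional neuronal activity from low-dimensional latent dynamics: a solvable model. 2025.

[5] A. Taleb and C. Jutten. Source separation in post-nonlinear mixtures. *IEEE Transactions on Signal Processing*, 47, 1999.

[6] S. Achard and C. Jutten. Identifiability of post-nonlinear mixtures. *IEEE Signal Processing Letters*, 12, 2005.

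[7] Q. Lyu and X. Fu. Provable subspace identification under post-nonlinear mixtures. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2210.07532.

[8] C. Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365.

[9] T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. *Journal of Statistical Physics*, 65, 1991.

[10] F. Albertini and E. D. Sontag. For neural networks, function determines form. *Neural Networks*, 6, 1993.

[11] J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015. arXiv:1107.0595.

[12] G. Fazoli and J. V. Pereira. Abelian relations are Liouvillian. arXiv:2609.21007, 2026.

[13] L. Ein, O. Küchle, and R. Lazarsfeld. Local positivity of ample line bundles. *Journal of Differential Geometry*, 42, 1995.

[14] R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20, 2006.

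[15] J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.

[16] D. J. Donnell, A. Buja, and W. Stuetzle. Analysis of additive dependencies and concurvities using smallest additive principal components. *Annals of Statistics*, 22, 1994.

[17] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

# Appendix

## A From a trajectory to a complex manifold

**Lemma 1.** *Let $Z$ be as in Theorem 1, and fix a regular competing model. There are a polydisc $\Omega\subset\mathbb C^m$ with $m\ge2$ and a holomorphic immersion $\zeta:\Omega\to\mathbb C^R$ such that the functions*

$$1,\quad z_1,\dots,z_R,\quad g_1(u_1\cdot z),\dots,g_N(u_N\cdot z),\tag{6}$$

*extended holomorphically, satisfy exactly the same linear relations on $\zeta(\Omega)$ as on $Z$. In particular, $d\ge2$.*

*Proof.* In case (a), complexify a small analytic chart and use the identity theorem.

In case (b), write $\dot z=F(z)$. Choose $a$ and $t_n\uparrow\infty$ with $a\cdot F(z(t_n))=0$ and $a\cdot\dot z\not\equiv0$. The points $z(t_n)$ are distinct because the trajectory is not periodic. After passing to a subsequence, they converge to a point $p$. Take a complex ball around $p$ on which $F$ and the functions (6) are holomorphic. Let $Y$ be the common zero set, in this ball, of all linear combinations of (6) that vanish on $Z$.

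We use two standard facts [17, §5]. The irreducible components of a complex analytic set form a locally finite family. A proper analytic subset of an irreducible analytic set has smaller dimension.

For large $n$, a short complexified arc of the trajectory through $z(t_n)$ lies in $Y$, and hence in one of its components. By local finiteness, one component $Y_0$ contains infinitely many of these arcs. Suppose $\dim Y_0=1$. The zeros of $a\cdot F$ on $Y_0$ accumulate at $p$, so $a\cdot F$ vanishes on $Y_0$. Then $a\cdot\dot z$ vanishes on a time interval, and hence at all times, a contradiction. Thus $\dim Y_0\ge2$.

Let $\zeta$ parametrize an open piece of the smooth part of $Y_0$. Every relation on $Z$ holds on $\zeta(\Omega)$ by construction. Conversely, a relation on $\zeta(\Omega)$ holds on $Y_0$, hence on an arc of the trajectory, hence on all of $Z$ by analyticity in $t$. □

## B Families of distorted neurons have large codimension

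Let $\mathcal P$ and $\mathcal Q$ be spaces of holomorphic functions on $\Omega$ that vanish at its center, with $\dim\mathcal P=d$ and $\dim\mathcal Q\le e$. They will be the true and the competing pre-activations. Where $\mathrm df\neq0$, a function $w$ is locally a function of $f$ exactly when $\mathrm df\wedge\mathrm dw=0$. This condition is bilinear, so

$$I:=\{([f],[w])\in\mathbb P(\mathcal P)\times\mathbb P(\mathcal Q):\ \mathrm df\wedge\mathrm dw\equiv0\}$$

is an algebraic set. For $f\ne0$, put

$$\mathcal P_f:=\{h\in\mathcal P:\mathrm df\wedge\mathrm dh\equiv0\}.$$

Two such subspaces either coincide or meet only in $0$.

**Proposition 2.** *Let $J\subset I$ be an irreducible subvariety, and let $\Sigma\subset\mathcal P$ be the cone over its projection to $\mathbb P(\mathcal P)$. At least one of the following holds.*

*(i) At every point of $J$, $w$ is proportional to $f$.*

*(ii) $\Sigma\subset\mathcal P_f$ for some $f\neq0$.*

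*(iii) The codimension $c$ of $\Sigma$ in $\mathcal P$ satisfies $9c\ge2d-1-e$.*

*Proof.* Assume that (i) and (ii) fail.

**Step 1: the level sets move.** By generic smoothness, there are a connected open piece $\Sigma^\circ$ of the smooth part of $\Sigma$ and, for each $f\in\Sigma^\circ$, a function $w\in\mathcal Q$ that is not proportional to $f$ and satisfies $\mathrm df\wedge\mathrm dw\equiv0$.

Shrink $\Sigma^\circ$ and work near a point of $\Omega$ where $\mathrm df\ne0$ for all $f\in\Sigma^\circ$. For $b$ in a small disc, we then have local coordinates $(f-b,\xi)$, where $\xi$ does not depend on $(f,b)$. Write $\Gamma$ for the local level set $\{f=b\}$.

Let $T_f$ be the sum of the constants and the tangent space of $\Sigma$ at $f$, so that $\dim T_f=d+1-c$. Put

$$B:=\{h|_\Gamma:h\in T_f\},\qquad D:=\dim B.$$

Suppose $D=1$ for all $(f,b)$. Then $\mathrm df\wedge\mathrm d\dot f=0$ for every tangent vector $\dot f$. At each nearby point of $\Omega$, the line spanned by $\mathrm df$ is therefore constant as $f$ moves in $\Sigma^\circ$. Since $\Sigma^\circ$ is Zariski dense in $\Sigma$, this gives (ii). Hence $D\ge2$ on a nonempty open set of parameters $(f,b)$, to which we restrict.

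**Step 2: differentiating the order of vanishing.** For a fixed finite-dimensional space $E$ of holomorphic functions on $\Omega$, let $E^j$ consist of the elements that vanish to order at least $j$ along $\Gamma$. Define

$$A_j(E):=\Big\{\tfrac{h}{(f-b)^j}\Big|_\Gamma:\ h\in E^j\Big\}\cong E^j/E^{j+1}.$$

Then $\sum_j\dim A_j(E)=\dim E$. Each $E^j$ is the kernel of a linear map depending holomorphically on $(f,b)$, and locally $E^j=0$ for all large $j$. On a dense open set of parameters, all the $E^j$ therefore have locally constant dimension and holomorphic bases.

At such a parameter, extend $h\in E^{j+1}$ to a holomorphic family $h_{f,b}=(f-b)^{j+1}a_{f,b}$ of elements of $E$. Its derivative in a direction $(\dot f,\dot b)$ also belongs to $E$, and equals

$$(j+1)(f-b)^j(\dot f-\dot b)\,a+(f-b)^{j+1}\dot a.$$

Since $\dot f-\dot b$ ranges over $T_f$, we obtain

$$B\cdot A_{j+1}(E)\subset A_j(E).\tag{7}$$

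For nonzero finite-dimensional spaces $A,B$ of holomorphic functions on $\Gamma$, the products span at least $\dim A+\dim B-1$ dimensions. Indeed, the lexicographically lowest Taylor exponents of their elements form sets of sizes $\dim A$ and $\dim B$. These exponents add under multiplication, and the sumset of two such sets in an ordered group has at least $\dim A+\dim B-1$ elements. Therefore

$$\dim A_j(E)\ge\dim A_{j+1}(E)+D-1\qquad\text{whenever }A_{j+1}(E)\ne0.\tag{8}$$

Choose an open set of parameters on which (8) holds for both $E=\mathbb C+\mathcal P$ and $E=\mathbb C+\mathcal P+\mathcal Q$. Fix an $f$ occurring in this set, and repeat the differentiation with $E=T_f$, varying only $b$. For generic $b$, this gives $A_{j+1}(T_f)\subset A_j(T_f)$. Since $A_0(T_f)=B$,

$$\dim A_j(T_f)\le D\qquad\text{for all }j.\tag{9}$$

Fix such a $b$, with $(f,b)$ in the chosen open set.

**Step 3: a lower bound on $D$.** Let $\rho_j=\dim A_j(\mathbb C+\mathcal P)$ and $\tau_j=\dim A_j(T_f)\le\rho_j$. Let $n$ be the largest index with $\rho_n>0$. We have $n\ge1$ because $f-b$ vanishes on $\Gamma$. By (9) and (8),

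$$c=\sum_{j=0}^n(\rho_j-\tau_j)\ \ge\ \sum_{j=0}^{n-1}(\rho_j-D)\ \ge\ \sum_{j=1}^n(\rho_j-1).$$

By (8) and $D\ge2$, we have $\rho_j\ge2$ for $j<n$. It follows that $\sum_{j\ge1}\rho_j\le2c+1$. Also $\rho_0-D=\rho_0-\tau_0\le c$. Summing gives $d+1\le D+3c+1$, that is,

$$D\ge d-3c.\tag{10}$$

**Step 4: an upper bound on $D$.** Locally $w=g(f)$ for a holomorphic $g$. The function

$$w-g(b)-g'(b)(f-b)$$

belongs to $E=\mathbb C+\mathcal P+\mathcal Q$ and vanishes to order at least two along $\Gamma$. It is nonzero because $w$ is not proportional to $f$. By (8), the spaces $A_2(E)$, $A_1(E)$ and $A_0(E)$ have dimensions at least $1$, $D$ and $2D-1$. Hence $d+e+1\ge\dim E\ge3D$. Together with (10), this gives (iii). □

## C Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $\zeta$ from Lemma 1. Let $f_u=u\cdot\zeta$ for $u\in\mathbb C^R$, and $w_i=g_i(u_i\cdot\zeta)$, in each case minus the value at the center of $\Omega$. Let $\mathcal P=\{f_u\}$ and $\mathcal Q=\operatorname{span}\{w_i\}$.

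By Lemma 1, $\dim\mathcal P=d$ and $\dim\mathcal Q\le e$. If neuron $i$ is distorted, then $f_{u_i}$ and $w_i$ are nonzero and not proportional, and $\mathrm df_{u_i}\wedge\mathrm dw_i\equiv0$. We may assume that some neuron is distorted. Set

$$c:=\left\lceil\frac{2d-1-e}{9}\right\rceil\ge1,\qquad k:=e-1+c.$$

**Finitely many equations.** Fix a basis of $\mathcal Q$. For $p\in\Omega$ and $\sigma,\tau\in\mathbb C^m$, the expression

$$\beta_{p,\sigma,\tau}(u,w):=(\mathrm df_u\wedge\mathrm dw)_p(\sigma,\tau)$$

is a bilinear form of rank at most two. Let $I^*\subset\mathbb P^{R-1}\times\mathbb P(\mathcal Q)$ be the common zero set of all these forms.

The forms depend holomorphically on a parameter in a connected set. Given finitely many irreducible varieties not contained in $I^*$, we can therefore choose one form that vanishes identically on none of them. We do this $k$ times, at each stage for the components of the current zero set that are not contained in $I^*$. We obtain forms $\beta_1,\dots,\beta_k$ with common zero set $X\supset I^*$, such that each irreducible component of $X$ either lies in $I^*$ or has dimension at most

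$$(R-1)+(e-1)-k=R-1-c.$$

Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $\beta_1,\dots,\beta_k$. The $R\times e$ matrices of rank at most two form a variety over $\mathbb Q$ of dimension $2(R+e-2)$. Padding with zero columns if $\dim\mathcal Q<e$, we get

$$\operatorname{trdeg}_{\mathbb Q}\mathbb K\le2k(R+e-2).\tag{11}$$

All components of $X$, and their projections to $\mathbb P^{R-1}$, are defined over $\mathbb K$.

**Locating the distorted neurons.** At most one of the subspaces $\mathcal P_f$ has dimension greater than $d/2$. It is a proper subspace of $\mathcal P$, because $\zeta$ is an immersion and $m\ge2$. Its preimage in $\mathbb C^R$ thus contains at most $R-1$ of the weights. Set those neurons aside.

Let $i$ be any other distorted neuron, and let $X_0$ be a component of $X$ containing $([u_i],[w_i])$. We claim that the projection of $X_0$ to $\mathbb P^{R-1}$ has codimension at least $c$. This is immediate if $X_0\not\subset I^*$.

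Otherwise, let $J\subset I$ be the closure of the image of $X_0\cap\{f_u\ne0\}$ under $([u],[w])\mapsto([f_u],[w])$, and apply Proposition 2.

- Alternative (i) is excluded because neuron $i$ is distorted.
- In alternative (ii), the subspace contains $f_{u_i}$, so it has dimension at most $d/2$. Its codimension is an integer at least $d/2\ge(2d-1-e)/9$, and hence at least $c$.
- In alternative (iii), the codimension is at least $c$.

Taking preimages under the linear surjection $u\mapsto f_u$ preserves codimension, which proves the claim.

**Counting.** Suppose that $n$ distorted neurons remain. Rescale their weights so that all $nR$ entries are algebraically independent. Each weight lies on a cone of dimension at most $R-c$ defined over $\mathbb K$. Therefore

$$nR\le\operatorname{trdeg}_{\mathbb Q}\mathbb K+n(R-c).$$

By (11), $n\le2(R+e-2)\big(1+(e-1)/c\big)$. Adding the neurons set aside gives (4). For $e=d$, the bound equals $R-1+20(R+d-2)\le41(R-1)$.

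Finally, let $N\ge42R$ and let the competing model have dimension at most $d$. At least $R$ neurons are recovered, and their weights span $\mathbb R^R$. The span of $1$ and the coordinates of $y$ therefore contains all affine functions on $Z$, which form a space of dimension $d+1$. So the model has dimension exactly $d$, and the two spaces coincide. □

*Proof of Corollary 1.* The vector field (2) is analytic and the competing models considered are regular, so (i) follows from Theorem 1.

For (ii), the second network defines a regular competing model of dimension at most $d$. For a recovered neuron, substitute $\tilde x_i=a_ix_i+b_i$ into the two network equations. This gives $\sum_j(\tilde W_{ij}-a_iW_{ij})r_j=b_i$, and linear independence gives the conclusion. □

## D Proof of Proposition 1

(i) Choose latent coordinates in which $u_1,\dots,u_d$ are the standard basis. Let $\gamma(t)=(t,t^2,\dots,t^d)$, $h_1(s)=s^2$, and $h_i(s)=s+s^2$ for $2\le i\le d$. For $j>d$ we have $u_{j1}\ne0$, so there is an analytic function $h_j$ near $0$ such that

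$$h_j(u_j\cdot z)=\sum_{i\le d}u_{ji}h_i(z_i)\tag{12}$$

holds along $\gamma$. It satisfies $h_j'(0)=0$.

Now regard (12), for $d<j\le2d-2$, as $d-2$ equations in $z$. Up to sign, their gradients at $0$ are $(0,u_{j2},\dots,u_{jd})$. These are independent because $u_1,u_{d+1},\dots,u_{2d-2}$ are. The equations thus define an analytic surface $Z$ near $0$. It contains an arc of $\gamma$, so it has affine dimension $d$.

Put $g_i(s)=s+h_i(s)$ and $y=(g_1(z_1),\dots,g_d(z_d))$. By (12), $u_i\cdot y=g_i(x_i)$ on $Z$ for every $i\le N$, and $g_i'(0)>0$. On a small piece of $Z$, the activations $\psi_i=\phi_i\circ g_i^{-1}$ give a regular competing model. Along $\gamma$ we have $y_d=2t^d+t^{2d}$, which is not an affine function of $z$.

(ii) Let $Z$ be a small piece of the cone $z=s(1,t,\dots,t^{d-1})$ on whose closure no $x_i$ vanishes. It has affine dimension $d$. Take $g_i(x)=x|x|$. Every neuron is distorted, and every $g_i(x_i)$ is a linear combination of the $2d-1$ functions $s^2t^j$, $0\le j\le2d-2$.

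To obtain trajectories, take analytic coordinates in which the surface is a coordinate plane, and a linear vector field with a spiral sink in that plane. A small spiral is bounded and non-periodic. It oscillates because it repeatedly crosses any hyperplane through its center that is transverse to the surface. An analytic function near the center that vanishes on the spiral has accumulating zeros on every line through the center in that plane, so it vanishes on the surface. The spiral therefore has the same affine hull and the same distortions as the surface. □

## E Additive relations are polynomial

We prove Theorem 2(i). We first construct a differential operator that removes all but one term of a relation. We then show that the remaining differential equation has only polynomial solutions.

### E.1 Two lemmas

**Lemma 2.** *Let $f_1,\dots,f_n$ be nonconstant real-analytic functions on a disc in $\mathbb R^2$, with $\mathrm df_i\wedge\mathrm df_j\not\equiv0$ for $i\ne j$. For some $\ell\ge n$, there is a linear differential operator $L$ of order $\ell$, with coefficients analytic on a dense open set, that annihilates every smooth function of each $f_i$ and has principal symbol*

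$$\sigma(\xi)=(\xi\wedge\mathrm df_1)^{\ell-n}\prod_{i=1}^n(\xi\wedge\mathrm df_i).\tag{13}$$

*Proof.* Let $\mathcal K$ be the field of quotients of analytic functions on the disc. For an operator of order at most $\ell$ over $\mathcal K$, the chain rule gives $L[h(f_i)]=\sum_{j\le\ell}c_{ij}h^{(j)}(f_i)$. This defines a $\mathcal K$-linear map

$$\Phi_\ell:L\mapsto(c_{ij})\in\mathcal K^{n(\ell+1)}.$$

The top coefficients $c_{i\ell}$ are the values of the principal symbol at the $\mathrm df_i$. By interpolation, they can be prescribed freely when $\ell\ge n$. The natural map $\operatorname{coker}\Phi_{\ell-1}\to\operatorname{coker}\Phi_\ell$ is then surjective. These spaces are finite-dimensional, so the map is bijective for large $\ell$.

Fix such an $\ell$, and take any $L_0$ with symbol (13). The top coefficients of $\Phi_\ell(L_0)$ vanish. By injectivity of the map between cokernels, $\Phi_\ell(L_0)=\Phi_\ell(L_1)$ for some $L_1$ of lower order. Take $L=L_0-L_1$. □

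**Lemma 3.** *Let $L$ be a linear differential operator of order $\ell\ge1$ with holomorphic coefficients on a ball about $0\in\mathbb C^2$, and principal symbol $\sigma(p;\xi)$. Assume that $\sigma(0;\cdot)\not\equiv0$ and that, for each covector $\xi\ne0$, the function $\sigma(\cdot\,;\xi)$ does not vanish identically on the line $\ker\xi$. Then, for all but finitely many $t\in\mathbb C$, every holomorphic germ $g$ satisfying $L[g(X+tY)]=0$ near $0$ is a polynomial.*

*Proof.* Write $c_k=g^{(k)}(0)$. The equation reads

$$\sum_{j\le\ell}a_j(X,Y,t)\,g^{(j)}(X+tY)=0,\tag{14}$$

where the $a_j$ are polynomial in $t$ and $a_\ell=\sigma(X,Y;1,t)$. If $g$ is holomorphic for $|s|<\delta$, then (14) holds on the whole convex part of the ball where $|X+tY|<\delta$.

*Local bounds.* Given $t_0\in\mathbb C$, choose a point $(-t_0Y_0,Y_0)$ of the ball with $a_\ell(-t_0Y_0,Y_0,t_0)\ne0$. For $t$ near $t_0$, restrict (14) to the points $(s-tY_0,Y_0)$. This gives an ordinary differential equation for $g(s)$ whose leading coefficient is bounded away from zero at $s=0$. Differentiating it repeatedly gives

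$$|c_k|\le C_k\max_{j<\ell}|c_j|\tag{15}$$

for all solutions, uniformly for $t$ near $t_0$. Exchanging $X$ and $Y$ and applying this to $s\mapsto g(ts)$ gives, for large $|t|$,

$$|t^kc_k|\le C_k'\max_{j<\ell}|t^jc_j|.\tag{16}$$

*Rationality.* Exclude the finitely many zeros of $a_\ell(0,0,t)$. The ordinary equation with $Y_0=0$ has a unique holomorphic solution for each initial vector $(c_0,\dots,c_{\ell-1})$. Each $c_k$ is linear in this vector, with coefficients rational in $t$.

This solution satisfies (14) if and only if all Taylor coefficients of the left side vanish. These conditions form a linear system over $\mathbb C(t)$ in $\ell$ unknowns, with poles only at the excluded values. Choose a basis of its solutions whose entries are polynomials, of degree at most $\Delta$. Finitely many of the equations attain the rank of the system, so this basis specializes to a basis of solutions for all but finitely many $t$.

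For each basis vector, $c_k(t)$ is a rational function. By (15) it has no finite pole, and by (16) it is $O(|t|^{\Delta+\ell-1-k})$ at infinity. Hence it vanishes for $k\ge\Delta+\ell$. □

### E.2 Relations on a surface

Let $z$ be an analytic embedding of a disc $S\subset\mathbb R^2$ into $\mathbb R^d$. We prove that, for almost all weights, every relation on $S$ is polynomial. The case $N=1$ is trivial.

If $z(S)$ lies in a plane, the $x_i$ are pairwise independent affine functions on it. Differentiating along the level lines of the other $N-1$ functions gives $g_i^{(N-1)}=0$ as a distribution, which proves the claim. Assume from now on that $z(S)$ is not planar.

**Generic properties.** Almost all weights satisfy the following.

1. Each $x_i$ has isolated critical points, and $\mathrm dx_i\wedge\mathrm dx_j\not\equiv0$ for $i\ne j$.
2. On a dense open set, the level curves of each $x_i$ have nonzero curvature in $\mathbb R^d$.
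3. For $i\ne j$, all sets $\{x_i=\alpha,\ x_j=\beta\}$ are discrete.

Property 1 holds because $z$ is an immersion and, by Sard's theorem, almost every height function is a Morse function.

For property 2, put $\tau=(\partial_2x_i,-\partial_1x_i)$ and $\kappa=\partial_1z\wedge\partial_2z\wedge D^2z(\tau,\tau)$. This expression is analytic on $S$ and polynomial in $u_i$. It is not identically zero, since otherwise the second fundamental form would vanish and the surface would be planar. Where $\kappa\neq0$, the velocity and acceleration of the level curve are independent.

For property 3, fix $u_i$ with $\kappa\not\equiv0$ and isolated critical points. Cover the noncritical points by countably many coordinate rectangles $(s,\eta)$ with $s=x_i$. In each, choose $\eta_0$ with $\kappa(\cdot,\eta_0)\not\equiv0$. A nondiscrete real-analytic set contains an arc. If $x_j$ is constant on an arc of level $s$, then by analyticity $u_j$ is orthogonal to $\partial_\eta z(s,\eta_0)$ and $\partial_\eta^2z(s,\eta_0)$. Such vectors lie in one-parameter families of subspaces of codimension two or, at the zeros of $\kappa(\cdot,\eta_0)$, in countably many hyperplanes. They form a null set.

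**Analytic relations are polynomial.** Fix $u_1,\dots,u_{N-1}$ with these properties, and let $L$ be given by Lemma 2 for $x_1,\dots,x_{N-1}$. Choose a countable dense set of points $p$ at which $L$ is analytic and their level curves are smooth and curved.

Fix one such $p$. For almost all $a,b\in\mathbb R^d$, the functions $X=a\cdot(z-z(p))$ and $Y=b\cdot(z-z(p))$ are local coordinates in which none of these level curves through $p$ is straight. After complexification, $L$ satisfies the hypotheses of Lemma 3. Indeed, if (13) vanished along $\ker\xi$, some $x_i$ would be constant on that line, and its level curve would be straight.

An analytic relation near $p$ gives $L[g_N(x_N)]=0$. By Lemma 3, $g_N$ is a polynomial when $u_N=a+tb$, for all but finitely many $t$.

The sets of weights that admit a nonpolynomial solution are projections of Borel sets in spaces of convergent power series, so they are Lebesgue measurable. Apply Fubini's theorem first in $(a,b,t)$, take the union over $p$, and apply it again in $(u_1,\dots,u_N)$. By symmetry among the indices, for almost all weights every analytic relation on a connected open subset of $S$ is polynomial.

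**Every relation is analytic somewhere.** Let the $g_i$ be locally bounded and Borel. Work near a point where $L$ is analytic and all $\mathrm dx_i$ are pairwise independent. Approximating the $g_i$ in $L^1_{\mathrm{loc}}$ shows that $L[g_N(x_N)]=0$ as a distribution. In coordinates $(s,\eta)$ with $s=x_N$, this reads

$$\sum_{j\le\ell}a_j(s,\eta)g_N^{(j)}(s)=0,$$

and $a_\ell\ne0$ by (13). Divide by $a_\ell$ and integrate against a test function of $\eta$ with integral one. The result is a monic ordinary differential equation with analytic coefficients, so $g_N$ is analytic there.

Repeating this for each index on successively smaller sets, we find a disc $S'\subset S$ on which the relation is analytic. Thus each $g_i$ equals a polynomial $P_i$ on $x_i(S')$.

**Continuation.** By analyticity, $\sum_iP_i(x_i)=0$ on $S$. Hence $h_i=g_i-P_i$ also defines a relation. Let $I_i$ be the largest open interval in the interior of $x_i(S)$ that contains $x_i(S')$ and on which $h_i=0$. Put $S^*=\bigcap_ix_i^{-1}(I_i)$.

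Remove from $S$ all critical points, and all points where two different $x_i$ take endpoint values of their intervals. By properties 1 and 3, the removed set is closed and discrete, so its complement is connected.

At a boundary point of $S^*$ in this complement, exactly one $x_i$ takes an endpoint value. All other terms of the relation vanish nearby, so $h_i(x_i)$ does too. Since $\mathrm dx_i\ne0$, this contradicts the maximality of $I_i$. Thus $S^*$ contains the whole complement, and $g_i=P_i$ on the interior of $x_i(S)$.

### E.3 Relations on a manifold

Take a countable analytic atlas of $Z$, and all two-dimensional affine discs with rational parameters in its charts. Almost all weights satisfy the conclusion of E.2 for all these discs.

A relation that holds almost everywhere on $O$ holds almost everywhere on each such disc inside $O$. Indeed, it holds locally on almost every parallel translate. Near points where the $x_i$ are submersions on the disc, the functions $g_i(x_i)$ depend continuously in $L^1_{\mathrm{loc}}$ on the translation.

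Let $s$ be an interior value of $x_i(O)$. The set $\{x_i=s\}$ is nowhere dense and $O$ is connected, so the closures of $\{x_i<s\}$ and $\{x_i>s\}$ meet in $O$. Hence $x_i-s$ takes both signs on one of our discs inside $O$, and $g_i$ is polynomial near $s$. A function that is locally polynomial on an interval is a polynomial. □

## F Proofs of Theorem 2(ii) and Corollary 2

**Competing pre-activations are functions of the true ones.** Write $\tilde x_i=\tilde u_i\cdot y$. By Eq. (3), $x_i(z)<x_i(z')$ implies $\tilde x_i(z)<\tilde x_i(z')$ on $O$. The function

$$g_i(s):=\sup\{\tilde x_i(z):z\in O,\ x_i(z)<s\}$$

is therefore finite and strictly increasing on the interior of $x_i(O)$. We have $\tilde x_i(z)=g_i(x_i(z))$ whenever $g_i$ is continuous at $x_i(z)$. This excludes only countably many level sets, all of measure zero.

**Generic powers are independent.** Let $X\subset\mathbb P^d$ be the complex Zariski closure of $Z$. It is irreducible, spans $\mathbb P^d$, and has dimension at least $m$. Its Hilbert function $H_X(j)$ is the dimension of the space of polynomials of degree at most $j$ restricted to $Z$.

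A general hyperplane section $Y$ of an irreducible spanning variety of positive dimension spans the hyperplane, and it is irreducible when the variety has dimension at least two [15, Proposition 18.10]. Multiplication by the equation of the hyperplane is injective on the coordinate ring, and its image vanishes on $Y$. Hence $H_X(j)-H_X(j-1)\ge H_Y(j)$.

Hilbert functions of nonempty reduced projective sets are nondecreasing. Applying the same inequality in degree two to the successive sections of $Y$, we obtain, for $j\ge2$,

$$H_X(j)-H_X(j-1)\ge H_Y(2)\ge d+(d-1)+\dots+(d-m+1)=q.$$

The powers $(u\cdot z)^j$ span all forms of degree $j$. So, for almost all weights and every $j\ge2$, any $q$ or fewer of the functions $x_i^j$ are linearly independent on $Z$ modulo polynomials of lower degree. By analyticity, the same holds on $O$.

*Proof of Theorem 2(ii).* Select $\min(k,q)$ distorted neurons and $\min(N-k,d)$ recovered neurons. Suppose that a linear combination of their $\tilde x_i$ is constant on $O$.

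By part (i), each distorted neuron with a nonzero coefficient has a polynomial $g_i$, necessarily of degree at least two. The terms of highest degree then contradict the independence of generic powers. So only recovered neurons appear. Their weights are independent and $O$ lies in no hyperplane, so their coefficients vanish too. The selected $\tilde x_i$ are thus independent modulo constants, which proves (5). □

*Proof of Corollary 2.* Almost all weights satisfy Theorem 2 for every subset of neurons. Consider a competing model of dimension at most $d$. Near any point of $Z$, apply (5) to $d+1$ responsive neurons. Since $q\ge d+1$, distorting any of them would require dimension $d+1$. All of them are therefore recovered there, the model has dimension $d$, and locally $y=Az+b$ with $A$ invertible.

Every nonempty open subset of $Z$ affinely spans $\mathbb R^d$, so the pairs $(A,b)$ agree on overlapping neighborhoods. Since $Z$ is connected, one pair works everywhere. If neuron $i$ is responsive at some point, include it among the $d+1$ neurons chosen there. The affine identity $\tilde u_i\cdot(Az+b)=a_i\,u_i\cdot z+b_i$ then holds on an open subset of $Z$, and hence on all of $Z$. □
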